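# Sparse Deep Learning: Prior Annealing Has Exponentially Deep Traps, and Reversing It Avoids Them

Claude

*Autonomous unpublished manuscript*

## Abstract

The statistical theory of sparse deep learning describes a posterior distribution, and it applies to a trained network only if training reaches that distribution. Prior annealing, which fits an over-parameterized network and then slowly turns on a sparsity prior, was proposed as a method immune to local traps. We prove that it is not. At low temperature it can stay overfitted for a time exponential in the sample size, even when the true network is empty. For slow schedules this happens from every initialization of moderate norm. The posterior itself also has exponentially deep traps, even for independent inputs. We then show that annealing in the opposite direction samples the posterior in time $n^{O(r)}$, where $r$ is the true connectivity, for every input distribution and every fixed depth. The two directions are thus exponentially separated on the same data.

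## 1 Introduction

Sparse deep neural networks (DNNs) are among the few deep models with a developed statistical theory, including posterior contraction [21, 23] and asymptotic normality [24, 27]. These results concern an exact posterior. They leave a computational question open: *can a local sampler reach this posterior, or is it caught in an overfitted and miscalibrated network?*

Sun, Xiong and Liang [24] proposed prior annealing as the answer. One fits a wide network to the training data, runs Langevin dynamics while the weight of a mixture Gaussian prior increases, and prunes. Their justification combines the benign loss surface of wide networks [20] with the theory of simulated annealing. That theory requires time exponential in the barrier height [11]. The issue is therefore whether over-parameterization keeps the barriers low.

Earlier work approaches this issue from two sides. On the positive side, McDonald and Barron [19] obtain a log-concave coupling for shallow networks with many parameters. Tiwary, Jhajharia and Banerjee [26] prove Poincaré inequalities for wide deep networks with Gaussian priors. Neither treats a spike-and-slab prior. On the negative side, posterior concentration need not imply rapid mixing [3, 29], and phase transitions can defeat tempering [5, 28]. Experiments also suggest that pruning can aggravate overfitting [10]. We know of no bound, upper or lower, on the time needed by annealed Langevin dynamics to reach a sparse DNN posterior.

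This paper gives both kinds of bound.

- **Prior annealing is trapped.** It can fail for exponential time on pure noise (Theorem 2.1). Width is part of the cause: it lets the early stages find a nearly sparsest network that memorizes the labels, which the later stages cannot dismantle. The posterior itself can have an exponentially small spectral gap (Theorem 2.2).
- **The reversed schedule is not.** Starting from the prior and turning on the likelihood samples the posterior in polynomial time whenever the true connectivity is bounded (Theorem 3.1).

Several ideas in the proofs are borrowed. Local stationarity comes from [2, 7, 18], and its combination of annealing with weak Poincaré inequalities from [12, 22]. Descent through unused neurons appears in [9, 16]. We also use Jarzynski's identity [13, 14], piece counting [25], and the storage of many labels in one weight [4]. Theorem 2.2 uses planting [1] and is inspired by freezing in the binary perceptron [15].

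Section 2 presents the lower bounds, Section 3 the reversed algorithm, and Section 4 the limitations. The proofs are in the supplementary material.

## 2 Local Traps in Sparse Deep Learning

### 2.1 Model, prior and dynamics

Let $(x_i,y_i)_{i\le n}$ be i.i.d. Given $x$, the response is either Bernoulli with logit $\mu^*(x)$ or $N(\mu^*(x),1)$. Let $\mu_\beta$ be a fully connected tanh network with $p$ inputs, $H-1\ge1$ hidden layers of width $W$, and a linear output. Its weights and biases form $\beta\in\mathbb R^K$, and its nonzero entries are called connections.

Let $L(f)\ge0$ be the total negative log-likelihood of a function $f$, minus its infimum over all functions. It is convex in $f$. Write $L(\beta)=L(\mu_\beta)$. As in [23, 24], the coordinates of $\beta$ have independent priors
$$\pi=\lambda N(0,\sigma_1^2)+(1-\lambda)N(0,\sigma_0^2).$$
We use $\pi$ for the product prior too, and assume the following.

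- **A.1** $H$ is fixed, $p,W\le n^{a_2}$, $x\in[-1,1]^p$, and $\|\mu^*\|_\infty\le F$.
- **A.2** $\sigma_1=n^{a_1}$ with $a_1\ge1$, and $n^{-a_3}\le\lambda\le1/(nK)$. Every value of $\sigma_0$ used lies in $[n^{-a_5},n^{-a_4}]$, where $a_4$ is sufficiently large in terms of $H,a_1,a_2$.

A.2 is compatible with the prior conditions in Lemma 2.1 of [24]. Constants $C,c>0$ may depend on $H,F,a_1,\dots,a_5$ and may change between lines. We take $n$ large.

Both algorithms run the Langevin diffusion
$$d\beta_t=\nabla\log\{e^{-L/\tau_t}\pi^{\eta_t/\tau_t}\}(\beta_t)\,dt+\sqrt2\,d\mathsf B_t. \tag{1}$$
The normalized expression in braces is the *target* at time $t$. It is the posterior when $\eta_t=\tau_t=1$.

### 2.2 Prior Annealing: Frequentist Computation

The following is the continuous-time form of the implementation in Section 3.1 of [24]. Here $T$ is an integer.

**Algorithm 1 (prior annealing).**

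1. Start from any $\beta_0$, possibly data-dependent, with $|\beta_0|\le T$.
2. On $[0,T]$, run (1) with $\eta_t=t/T$, fixed $\sigma_0$, and a fixed temperature $\tau\in[1/n,1]$.
3. Keep $\eta_t=1$. Decrease $\sigma_0^2$ linearly on $[T,2T]$, and increase $1/\tau_t$ linearly on $[2T,3T]$ to at most $n$. Either change may be zero.
4. Delete the weights at which the narrow prior component exceeds the wide one. Refit the others by any method that does not increase $L$.

**Theorem 2.1.** *Assume A.1–A.2 with $H\ge3$, $a_1\ge2H+6$ and $W\ge(n\sigma_1)^{C_H}$, where $C_H$ depends only on $H$. Let $d$ be an integer with $\log^3n\le d\le n$, and put $\omega=\log n/\log d$. There is an input distribution in dimension $p\asymp d/\log d$ with the following property.*

*Let the labels be independent fair coins, so that $\mu^*=0$. Let $n^C\le T\le e^{cd/\tau}$, and suppose that either*

*(a) $T\ge n^{C\omega d}$; or*

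*(b) at some time $t_0$ with $C\omega\tau\le\eta_{t_0}\le c/\omega$, the law of $\beta_{t_0}$ given the data is within $o(1)$ of its target in total variation.*

*Then, with probability $1-o(1)$, Algorithm 1 selects at least $p$ connections and returns a network with $L\le d/200$. On a set of inputs of probability at least $d/(20n)$, this network assigns probability at least $0.9$ to one label.*

The networks here satisfy the over-parameterization condition (S\*) of [24]. The failure is purely computational. Indeed, the parameters that survive step 4 have prior mass at most $2K\lambda\le2/n$, the likelihood ratio against $\mu^*$ has mean one, and its prior average is at least $1/2$. So the posterior selects the empty network with probability tending to one.

The theorem has two main consequences.

*Tracking the early targets forces failure.* Take $d=n$ and a sufficiently small constant $\tau$ in (b). For $n^C\le T\le e^{cn}$, a run that samples such an early target correctly ends with order $n/\log n$ false connections and a calibration error bounded away from zero.

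*Slowing down does not help, whatever the initialization.* Let $\tau\le c/\log^2n$ and $\exp(\log^6n)\le T\le e^n$. Take $d=\lfloor\log T/(C\log^2n)\rfloor$ in (a). Then some input distribution makes the algorithm fail from every permitted start, with at least $c\log T/\log^3n$ false connections.

### 2.3 Prior Annealing: Bayesian Computation

The Bayesian version of [24] uses $\tau=1$. There the posterior has deep traps even for independent inputs. Its Poincaré constant is the least $C_P$ such that $\mathrm{Var}(f)\le C_P\,E|\nabla f|^2$ for all $f$. This is the relaxation time of (1).

**Theorem 2.2.** *Assume A.1–A.2 with $\lambda=K^{-a}$ for a fixed $a\ge2$, and $p\ge(nW)^{C_a}$, where $C_a$ depends only on $a$. Let $x$ be uniform on $\{-1,1\}^p$ and let the labels be independent fair coins. With probability $1-o(1)$, the posterior has $C_P\ge e^{cn}$.*

This holds at any polynomial width, provided the input dimension is a large enough polynomial.

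## 3 Reversed Annealing for Sparse DNN Computation

The remedy lies in the same family of targets. We let $\eta$ decrease to one and keep $\eta/\tau=1$.

**Algorithm 2 (reversed annealing).** Draw $\beta_0\sim\pi$. Run (1) on $[0,T]$ with fixed $\sigma_0$ and $\eta_t=\tau_t=T/t$. Return $\beta_T$.

This is likelihood tempering. Its targets are all sparse, while the spare width remains available for rebuilding the network.

**Theorem 3.1.** *Assume A.1–A.2, and let $P_x$ be any input distribution. Suppose that, for some $r\ge1$, there is $\beta^*$ with*
$$\|\beta^*\|_0\le r,\quad\|\beta^*\|_\infty\le\sigma_1,\quad\|\mu_{\beta^*}\|_\infty\le F,\quad\|\mu_{\beta^*}-\mu^*\|^2_{L^2(P_x)}\le\frac{r\log n}{n}.$$
*If $W\ge Cr$ and $T\ge n^{Cr}$, then with probability $1-O(1/n)$ over the data,*
$$\mathrm{KL}\big(\mathrm{Law}(\beta_T)\,\|\,\text{posterior}\big)\le n^{-r}.$$

No identifiability or eigenvalue condition is needed. By Pinsker's inequality, posterior probabilities are reproduced uniformly over events, so valid posterior inferences carry over to the sampler.

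For the data in Theorems 2.1 and 2.2 we can take $r=1$, and the time is a fixed polynomial in $n$. For growing $r$, the bound is of the order of exhaustive search. The class includes noisy sparse parities, so we do not expect a fixed exponent to be possible in general.

## 4 Conclusion

Over-parameterization does not remove the local traps of sparse deep learning. Annealing from the fitted end can lead into them, while annealing from the prior avoids them.

The results have several limits. They concern the diffusion, and we do not analyze its discretization. The lower bounds use discrete inputs, whereas [24] assume a bounded input density. They also require a narrow spike throughout the run. Failure from every initialization is proved only for vanishing temperatures and superpolynomial schedules; polynomial schedules and initially wide spikes remain open in that respect. Finally, the exponents are large, and nothing here contradicts the experiments in [24].

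## A Supplementary Material

### A.1 Preliminary lemmas

We work with data satisfying $|y_i|\le n$ and $L(0),L(\mu^*)\le Cn$. This always holds for classification, and has probability $1-O(1/n)$ for regression. Put $\kappa_t=\eta_t/\tau_t$, and let $\rho_t$ be the law of $\beta_t$ given the data.

**Lemma A.1.** *There is $c_1=c_1(H,a_1,a_2)$ such that $\|\beta_t\|_{L^j}\le C_jn^{c_1}$ for every $j\ge2$. This holds throughout Algorithm 2, and for $t\in[2\tau T,T]$ in Algorithm 1 if $T\ge n^C$.*

*Proof.* Let $\beta^h$ be the parameters of layer $h$. The prior satisfies $w(\log\pi)'(w)\le-w^2/\sigma_1^2$. Convexity gives $-\langle\beta^H,\nabla_HL\rangle\le L(0)$. For $h<H$, backpropagation bounds $|\nabla_hL|$ by a polynomial $G_h$ in $n$, $K$ and the norms of the layers above $h$. Put $G_H=0$.

By Itô's formula, $z=\|\beta_t^h\|_{L^j}$ satisfies
$$(z^2)'\le-2\kappa_t\sigma_1^{-2}z^2+2n\|G_h\|_{L^j}z+2nL(0)+C_jK.$$
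Downward induction on $h$ gives non-explosion and the claim for Algorithm 2.

For Algorithm 1, the induction first gives $z\le C_jT^C$. After time $\tau T$ we have $\kappa_t\ge1$. Repeat the induction on $H$ successive intervals of length $\tau T/H$. On each, the damping $e^{-\tau T/(H\sigma_1^2)}$ removes the factor $T^C$. ∎

We use two standard identities. Write the drift as $-\nabla V_t$ and put $\nu_t=e^{-V_t}$, with any normalization that is piecewise smooth in time. Let $I_t=\int|\nabla\log(\rho_t/\nu_t)|^2d\rho_t$. From any time of finite entropy onward,
$$\frac d{dt}\int\log\frac{\rho_t}{\nu_t}\,d\rho_t=-I_t+E\,\partial_tV_t(\beta_t) \tag{2}$$
in integrated form. Here the drift is square integrable by the moment bounds; see [6, §7.4] and [8, Ch. 10].

Second, suppose the law of $\beta_{t_0}$ restricted to an initial event $\Omega$ is at most $e^S\nu_{t_0}$. Jarzynski's identity [13, 14], [17, Ch. 4] gives, for $f\ge0$,
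$$E[f(\beta_t)e^{-\mathcal W_t};\Omega]\le e^S\int f\,d\nu_t,\qquad\mathcal W_t=\int_{t_0}^t\partial_sV_s(\beta_s)\,ds. \tag{3}$$

**Cells.** Put $\theta=n\sigma_0$, using the initial value of $\sigma_0$. This exceeds the pruning threshold, which is $O(\sigma_0\sqrt{\log n})$. Call coordinate $i$ *active* if $|\beta_i|>\theta$, an event of prior probability at most $2\lambda$. Let $m(\beta)$ count the active coordinates.

Let $B$ be the odd multiple of $\theta$ nearest to $n^{c_1+3}\sigma_1K$, and let $\mathcal B=[-B,B]^K$. For $a_4$ large,
$$4\theta(\|\nabla L\|_1+\|\beta\|_1)\le n^{-4}\quad\text{on }2\mathcal B. \tag{4}$$
The *cells* $D_a=a+[-\theta,\theta]^K$, with $a\in2\theta\mathbb Z^K\cap\mathcal B$, tile $\mathcal B$. Two cells are adjacent if they share a face. The cells meeting a continuous path are connected under adjacency.

**Lemma A.2.** *Let $\nu$ be a multiple of a target and let $\chi$ be smooth. Put $\nu_a=\nu(D_a)$ and $\mathcal I_a=\int_{D_a}|\nabla\chi|^2d\nu$. Let $\chi_a$ be the $\nu$-average of $\chi$ on $D_a$. For adjacent cells,*
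$$\int_{D_a}(\chi-\chi_a)^2d\nu\le\mathcal I_a,\qquad\min(\nu_a,\nu_{a'})(\chi_a-\chi_{a'})^2\le\mathcal I_a+\mathcal I_{a'}.$$

*Proof.* Let $q$ be a unimodal density on an interval of length $\ell$, with distribution function $Q$. Then $Q(1-Q)\le\ell q$. Hence $\mathrm{Var}_q f\le\ell\int f'^2Q(1-Q)\le\ell^2\int f'^2q$.

Every power of the one-dimensional prior is unimodal. By tensorization and (4), $\nu$ has Poincaré constant at most $C\theta^2\le1/2$ on a cell or a pair of adjacent cells. Both claims follow. ∎

For $\chi=\sqrt{\rho_t/\nu_t}$, note that $\sum_a\mathcal I_a\le I_t$.

**Disjoint networks.** A vector *uses* a hidden unit if the unit has a nonzero bias, incoming weight or outgoing weight. Two vectors are *disjoint* if they use no common hidden unit. In that case $\mu_{a+a'}=\mu_a+\mu_{a'}$. A vector $a$ uses at most $\|a\|_0$ units in each layer, and permuting units does not change its function.

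### A.2 Proof of Theorem 2.1

#### Step 1: inputs for which memorization is all or nothing

**Lemma A.3.** *There is a distribution on at most $d+1$ points, in dimension $p\asymp d/\log d$, such that the following hold with probability $1-o(1)$.*

*(i) Some network $g$ with zero output bias has $\|g\|_0\le p+O(\sqrt d\log d)$, $|g|\le\sigma_1$ and $L(g)\le n^{-2}$.*

*(ii) Every $\beta\in\mathcal B$ with $m(\beta)<p$ has $L(\beta)\ge d/100$.*

*(iii) Every function with $L\le d/200$ assigns probability at least $0.9$ to one label on a set of probability at least $d/(20n)$.*

*Proof.* Let $J$ be a large integer constant, and put
$$\ell=\lfloor\tfrac14\log_2d\rfloor,\quad k=\lfloor\ell/(800J)\rfloor,\quad R=Jk,\quad p=\lfloor d/R\rfloor,\quad\epsilon=n/\sigma_1.$$
For $j\le p$ and $t\le R$, give mass $1/n$ to the point
$$x_{j,t}=\tfrac12e_j+u_{j,\lceil t/k\rceil}+\epsilon t\mathbf 1/p,$$
and put the remaining mass at the origin. The $Jp$ vectors $u_{j,l}$ lie in $\mathbf 1^\perp$. Points with the same $j$ form a *group*, and points with the same $u_{j,l}$ form a *cluster*. The sum of all inputs reveals $t$. We choose the $u_{j,l}$ so that a small network omitting any input can rarely detect $t$.

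Say that a network *splits* a cluster if it takes both a value $\ge1/2$ and a value $\le-1/2$ there. Draw the $u_{j,l}$ independently from $N(0,n^{-6}I)$ on $\mathbf 1^\perp$, and fix a cell centre $a$ with $\|a\|_0<p$.

Taylor expansion on unit intervals approximates tanh uniformly within $n^{-C}$ by a piecewise polynomial with $O(\log n)$ pieces of degree $O(\log n)$. Substituting it gives a function $\tilde\mu$ within $1/4$ of $\mu_a$. Along any line, each layer multiplies the degree by $O(\log n)$ and the number of pieces by at most $n(\log n)^{O(H)}$. Thus $\tilde\mu$ changes sign at most $n^{2H}$ times on a line.

The network omits some input $i$. So we may replace $\mathbf 1/p$ in $x_{j,t}$ by $v=\mathbf 1/p-e_i$, which lies in $\mathbf 1^\perp$ and has $|v|\le1$. Condition on the component of $u_{j,l}$ orthogonal to $v$. A split requires its remaining coordinate, which has density at most $n^3$, to lie within $\epsilon R$ of a sign change. This has probability at most $2\epsilon Rn^{2H+3}\le1/n$.

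There are at most $n^{C_0p}$ such centres, with $C_0$ independent of $J$. The probability that one of them splits a quarter of the clusters is at most $n^{C_0p}2^{Jp}n^{-Jp/4}$, which tends to zero for $J\ge8C_0$. Fix vectors $u_{j,l}$ for which this does not occur and all $|u_{j,l}|\le n^{-2}$.

Now draw the data. Call a cluster *mixed* if, for each label, at least $k/10$ of its points are observed exactly once and with that label. Each proportion tends in probability to $1/(2e)$. So at least half the clusters are mixed, with probability $1-o(1)$.

An unsplit mixed cluster contributes at least $(k/10)\log(1+e^{-1/2})>0.047k$ to $L$. There are at least $Jp/4$ of them. With (4), this proves (ii). There are also at least $pR/10$ points observed exactly once. Each costs more than $0.105$ if its label receives probability below $0.9$. This proves (iii).

For (i), a group has more than $\ell$ observations with probability at most $(eR/\ell)^\ell=O(d^{-2})$. So with probability $1-o(1)$ no group does. The counts of the pairs $(t,y)$ in a group then have at most $M\le2^{2R+\ell}\le\sqrt d$ possible patterns. Let $w_j\in\{1,\dots,M\}$ index the pattern of group $j$.

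Use one first-layer unit, with preactivation
$$z(x)=R^{-1}\{(\mathbf 1\cdot x-\tfrac12)/\epsilon+2w\cdot x/M\}.$$
Then $Rz(x_{j,t})=t+w_j/M+O(n^{-3/2})$. Hence $\tanh z$ separates the different pairs $(t,w_j)$, and the origin, by gaps of at least $1/n$.

The pair $(t,w_j)$ determines the empirical logit at $x_{j,t}$, which we clip to $[-n,n]$. A combination of at most $RM$ second-layer thresholds of slope $n^3$ and one constant unit realizes any such table, up to exponentially small error. If $H>3$, append a chain of units with output weight $n^2$, and apply the inverse of this chain to the table beforehand. The resulting network satisfies (i). ∎

Fix such data for the rest of the proof.

#### Step 2: the energy

Let $u_t(w)=\log(\pi(0)/\pi(w))$, with the current $\sigma_0$. Define
$$z_t=\int_{-\theta}^\theta e^{-\kappa_tu_t},\qquad\pi_t=e^{-\kappa_tu_t}/z_t,\qquad\Lambda_t=\log\Big(1+\frac{(1-\lambda)\sigma_1}{\lambda\sigma_0}\Big).$$
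Then $\Lambda_t\asymp\log n$ is nondecreasing. Write $\Lambda=\Lambda_0$, so that $p\Lambda\le C\omega d$.

If $s(w)$ is the conditional probability of the spike given $w$, then
$$-\partial u_t/\partial\log\sigma_0=s(0)-s(w)+s(w)w^2/\sigma_0^2\in[0,C\log n]. \tag{5}$$
In particular, $z_t\in[n^{-C},2\theta]$ is nonincreasing. Put
$$X_t=\frac L{\tau_t}+\kappa_t\Lambda_t(m-p)+\kappa_t\sum_{i\text{ active}}\frac{\beta_i^2}{2\sigma_1^2},$$
and normalize the target as
$$\nu_t=e^{-L/\tau_t+\kappa_tp\Lambda_t}\prod_i\pi_t(\beta_i)=e^{-X_t+e_t}\,z_t^{-m}\prod_{i\text{ inactive}}\pi_t(\beta_i). \tag{6}$$
The term $e_t$ accounts for the spike density at active coordinates, where $|w|\ge n\sigma_0$. It is exponentially small. In particular, $0\le e_t\le1$ and $\int\sup_\beta|\partial_te_t|\,dt\le1$.

By (4), the cell masses satisfy
$$\log\nu_t(D_a)=-X_t(a)+\|a\|_0\log(2\theta/z_t)+O(1). \tag{7}$$

Let $\hat\kappa_t=\kappa_t\Lambda_t/\Lambda\le C/\tau_t$. Drop the nonnegative term $L$ and integrate coordinate by coordinate. For a large constant $C_1$,
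$$\int e^{(1-C_1/\hat\kappa_t)X_t}d\nu_t\le e^{1+C_1p\Lambda}\big(1+C\sigma_1e^{-C_1\Lambda}/z_t\big)^K\le e^{2+C_1p\Lambda}. \tag{8}$$

#### Step 3: a nearly sparsest memorizer cannot be dismantled

**Lemma A.4.** *There is a constant $\delta\in(0,1)$ with the following property. Let $C\omega\tau\le\eta_{t_0}\le c/\omega$ and $n^C\le T\le e^{cd/\tau}$, and put $S=2\delta\kappa_{t_0}d$. Suppose that on an initial event $\Omega$ of probability $1-o(1)$, we have $X_{t_0}(\beta_{t_0})\le S$ and the law of $\beta_{t_0}$ is at most $e^S\nu_{t_0}$. Then with probability $1-o(1)$,*
$$\beta_{3T}\in\mathcal B,\qquad m(\beta_{3T})\ge p,\qquad L(\beta_{3T})\le d/300.$$

*Proof.* Let $\varsigma$ be the first time from $t_0$ on at which $m<p$ or $\|\beta\|_\infty\ge B$. On $\Omega$, the initial point has $L\le C\eta_{t_0}\omega d<d/100$ and lies in $\mathcal B/2$. Lemma A.3(ii) gives $\varsigma>t_0$.

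Before $\varsigma$, the three terms of $X_t$ are nonnegative. The logarithmic derivative of each coefficient is at most that of $\hat\kappa_t$. Therefore
$$\partial_tX_t\le(\hat\kappa_t'/\hat\kappa_t)X_t. \tag{9}$$

*The work on inactive coordinates is negligible.* Let $\zeta_t=-\partial_t\log\pi_t$ on $[-\theta,\theta]$, and let it be zero elsewhere. It is even, and $\int\zeta_t\pi_t=0$. By (5), $\int\|\zeta_t\|_\infty dt\le n^2$.

Define an even function $\phi_t$, constant outside $[-\theta,\theta]$, by $\phi_t(0)=0$ and
$$\phi_t'(w)=-\pi_t(w)^{-1}\int_w^\theta\zeta_t\pi_t\qquad(0\le w\le\theta).$$
Then $\phi_t''+(\log\pi_t)'\phi_t'=\zeta_t$. Since $\pi_t$ decreases on $[0,\theta]$, we have $|\phi_t'|\le\theta\|\zeta_t\|_\infty$. On each of the three time intervals, $|\phi_t|,|\phi_t'|\le n^C/T$ and $|\partial_t\phi_t|\le n^C/T^2$.

Apply Itô's formula to $\sum_i\phi_t(\beta_{t,i})$ on each interval. The boundary and time-derivative terms are $O(n^C/T)$. The martingale has quadratic variation $O(n^C/T)$. By (4), the likelihood drift contributes at most $n^{-3}\int\|\zeta_t\|_\infty dt\le1/n$. So with probability $1-o(1)$,
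$$\sup_{t\le\varsigma\wedge3T}\Big|\int_{t_0}^t\sum_i\zeta_s(\beta_{s,i})\,ds\Big|\le1.$$
By (6), (9) and the monotonicity of $z_t$, on this event
$$\mathcal W_t\le2+\int_{t_0}^t\frac{\hat\kappa_s'}{\hat\kappa_s}X_s(\beta_s)\,ds\qquad(t<\varsigma). \tag{10}$$

*The total work stays below the barrier.* Put $S'=S+C_1p\Lambda+2$, and define
$$\xi_t=(1-C_1/\hat\kappa_t)X_t(\beta_t)-\mathcal W_t-S'.$$
By (3) and (8), $E[e^{\xi_t};\Omega]\le1$.

Let $Y_t$ be $S'$ plus the right side of (10). As $\kappa_{t_0}\ge C\omega$, we may assume $\kappa_{t_0}\ge2C_1\ge2$ and $Y_{t_0}\le3\delta\kappa_{t_0}d$. Before $\varsigma$,
$$(1-C_1/\hat\kappa_t)X_t\le Y_t+\xi_t,\qquad\Big(\frac{Y_t}{\hat\kappa_t-C_1}\Big)'\le\frac{\hat\kappa_t'\,\xi_t^+}{(\hat\kappa_t-C_1)^2}.$$
The integral of the last expression has expectation at most one on $\Omega$. It is therefore at most $\delta d$ with probability $1-o(1)$. Hence $Y_t\le7\delta d\hat\kappa_t\le C_2\delta d/\tau_t$, where $C_2$ does not depend on $\delta$.

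*There is no exit.* Consider the grid consisting of $t_0$ and the later multiples of $1/T$. We have $\xi_t\le\delta d/\tau$ at all grid times, except with probability $4T^2e^{-\delta d/\tau}=o(1)$. Choose $\delta$ so that $2(C_2+1)\delta\le1/300$. At grid times before $\varsigma$, we then have $\tau_tX_t\le d/300$. This implies $L\le d/300$ and $\beta_t\in\mathcal B/2$.

The drift is at most $n^C$ on $\mathcal B$. So, up to time $\varsigma$, no coordinate moves by more than $\theta$ between grid times, except with probability $CKT^2e^{-c\theta^2T}=o(1)$. If $\varsigma\le3T$, then $\beta_\varsigma$ would lie in the interior of $\mathcal B$ and have $L<d/100$. This contradicts Lemma A.3(ii). ∎

By (4) and Lemma A.3(iii), the conclusion of Lemma A.4 implies that of the theorem. It remains to verify its hypothesis.

In case (b), we may assume by coupling that $\beta_{t_0}$ has exactly the target law. Write $\kappa=\kappa_{t_0}$. Applying (7) to a cell containing $g$ gives $\nu_{t_0}(\mathbb R^K)\ge e^{-o(\kappa d)}$. By (8), $\nu_{t_0}(X_{t_0}>S)\le e^{2+C_1p\Lambda-S/2}\le e^{-S/4}$. This proves (b).

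#### Step 4: width leads every start to such a memorizer

For $\eta\in[1/n,1]$, put
$$\mathcal E(a)=L(a)/\eta+\Lambda\|a\|_0+|a|^2/(2\sigma_1^2).$$
Then $\mathcal E(g)\le p\Lambda+o(d)$, which is both $O(\omega d)$ and $o(d\Lambda)$.

**Lemma A.5.** *Let $a$ be a cell centre with $\mathcal E(a)>p\Lambda+\delta d$. There is a continuous path from $a$ in $\mathcal B$ that changes at most $7d$ coordinates, keeps $\mathcal E\le\mathcal E(a)+C\omega d$, and ends with $\mathcal E\le\mathcal E(a)-\delta d/2$.*

*Proof.* We first describe a *thinning* move. Let a unit $v$ have nonzero incoming parameters $w_j$, including its bias, which multiply features $f_j$. Put $c_j=\Lambda+w_j^2/(2\sigma_1^2)$ and $P_v=\sum_jc_j$. Note that $\|w\|_1\le\sigma_1P_v$.

Suppose $\varepsilon=4d\Lambda/P_v\le1$. Consider the polytope of vectors $\alpha$ with entries in $[0,1]$ such that
$$\sum_j\alpha_jc_j=4d\Lambda,\qquad\sum_j\alpha_jw_jf_j=\varepsilon\sum_jw_jf_j\quad\text{on the support of }P_x.$$
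It contains $\varepsilon\mathbf 1$. A vertex has at most $d+2$ fractional entries and at most $4d$ entries equal to one.

For such a vertex, move $w_j$ along $(1-s\alpha_j)w_j$, $0\le s\le1$. No weight grows, and on the support the preactivation of $v$ is multiplied by $1-s\varepsilon$. At the end, the penalty has fallen by at least $4d\Lambda-(d+2)\Lambda\ge2d\Lambda$.

Call a unit *live* if it is the output or is joined to the output by a directed path of nonzero weights. Define $Q_h=n^4\prod_{h'>h}(\sigma_1Q_{h'})$ downward from $h=H$. Apply the first case that holds.

*Case 1: a live unit $v$ in some layer $h$ has $P_v>Q_h$.* Take the highest such layer and thin $v$. If $v$ is the output, convexity bounds the increase of $L$ by $\varepsilon L(0)\le\varepsilon n$. Otherwise, $|\tanh((1-s\varepsilon)z)-\tanh z|\le\varepsilon$, so the increase is at most $\varepsilon n\prod_{h'>h}\sigma_1Q_{h'}$. In both cases $L/\eta$ increases by at most one.

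*Case 2: at least $d$ nonzero parameters enter units that are not live.* Shrink $d$ of them to zero. The function is unchanged, and $\mathcal E$ falls by at least $d\Lambda$.

In the remaining cases, $\|a\|_0\le d+H\prod_hQ_h$. The width condition leaves room for a copy of $g$ disjoint from $a$. First grow its hidden parameters from zero, which leaves the function unchanged.

*Case 3: the output of $a$ has $P_v\ge4d\Lambda$.* Thin it while growing the output weights of $g$ to the fraction $s\varepsilon$ of their values. The function on the support is $(1-s\varepsilon)\mu_a+s\varepsilon\mu_g$. By convexity, $\mathcal E$ rises by at most $\mathcal E(g)$ and finally falls by at least $2d\Lambda-\mathcal E(g)$.

*Case 4: otherwise.* The old output has at most $4d$ nonzero parameters. Interpolate the output layer completely from $a$ to $g$. Then shrink $d$ of the remaining old parameters to zero, or all of them if there are fewer. Again $\mathcal E$ rises by at most $\mathcal E(g)$. The path either ends at $g$ or lowers $\mathcal E$ by at least $d\Lambda-\mathcal E(g)$. ∎

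We now prove (a). Consider the times with $\kappa_t\in[C_3\log n,2C_3\log n]$, where $C_3$ is a large constant. The two bounds on $T$ force $\tau\le c/(C\omega\log n)$. So these times satisfy the condition on $\eta_{t_0}$ in Lemma A.4.

On this interval, $\int\log(\rho_t/\nu_t)\,d\rho_t$ lies in $[-n^C,n^C]$. The lower bound is Jensen's inequality. For the upper bound, Girsanov's formula on the preceding unit of time gives $\int\rho_t\log\rho_t\le\frac14E\int_{t-1}^t|\nabla V_s|^2ds$, and Lemma A.1 applies. Also $|E\partial_tV_t|\le n^C/T$. By (2), some $t_0$ in the interval has $I:=I_{t_0}\le n^C/T$.

At this time, write $\kappa=\kappa_{t_0}$ and $\chi=\sqrt{\rho/\nu}$. At cell centres, $X=\kappa(\mathcal E-p\Lambda)$. Call a cell *bad* if $\mathcal E(a)>p\Lambda+\delta d$.

Lemma A.5 gives a self-avoiding chain of cells from each bad $a$ to an endpoint $a^\dagger$. By (7), there is $M=n^{Cd}$, with $C$ independent of $C_3$, such that
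$$\nu_{a'}\ge\nu_ae^{-C\kappa\omega d}/M\ \text{ along the chain},\qquad\nu_{a^\dagger}\ge\nu_ae^{\kappa\delta d/3}/M.$$
Only $7d$ coordinates change. So we may also assume that each chain has length at most $M$ and each cell lies on at most $M$ chains.

Use $\chi_a^2\le2\chi_{a^\dagger}^2+2(\chi_a-\chi_{a^\dagger})^2$, Lemma A.2 along the chains, and $\sum_a\nu_a\chi_a^2\le1$. This gives
$$\rho(\text{bad cells})\le2M^2e^{-\kappa\delta d/3}+CM^3e^{C\kappa\omega d}I.$$
The first term is $o(1)$ for $C_3$ large. The second is then $o(1)$ for $T\ge n^{C\omega d}$.

Finally, $\rho(\mathcal B^c)=o(1)$ by Lemma A.1. By Lemma A.2, the points where $\chi$ exceeds twice its cell average have $\rho$-mass at most $4I$. At all other points of a cell that is not bad, $X\le S$ and $\rho/\nu\le4/\nu_a\le e^S$ by (7). Lemma A.4 applies, and (a) follows. ∎

### A.3 Proof of Theorem 2.2

Code the labels as $\pm1$. Let $s$ be the least odd integer at least $2n/\log p$, and form $s$ disjoint blocks of $b=\lfloor p/s\rfloor$ inputs. A set $S$ with one input from each block is *fitting* if its majority vote equals $y_i$ for all $i$. Let $Z$ count the fitting sets.

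If two sets share $j$ inputs, their majorities have correlation at most $j/s$. Indeed, the correlation is the Fourier weight of majority on subsets of those $j$ inputs, and majority is symmetric with mean zero. Hence
$$\frac{EZ^2}{(EZ)^2}\le\sum_j\binom sjb^{-j}e^{nj/s}\le(1+\sqrt p/b)^s=1+o(1).$$
Thus $Z/EZ\to1$ in probability.

Fix $S$ and a small $\varepsilon>0$. For $j\in S$, let $\psi_j$ be a function of the largest absolute weight leaving input $j$. It equals one up to $\theta$, zero from $2\theta$ on, and is linear in between. Put
$$f_S=\min\Big\{1,\Big(\sum_{j\in S}\psi_j-\varepsilon s\Big)^+\Big\},\qquad A_S=\{0<f_S<1\}.$$
On $A_S$, at least $s-\varepsilon s-1$ inputs of $S$ have an active outgoing weight. So $\pi(A_S)\le2^s(2W\lambda)^{s-\varepsilon s-1}$. Also, at least $\varepsilon s$ of them have all outgoing weights at most $2\theta$ in absolute value. By (4), ignoring these inputs changes the likelihood on $\mathcal B$ by a factor of at most two.

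Given that $S$ is fitting, the observations are independent, with $x$ uniform and $y$ the majority on $S$. By the central limit theorem, any predictor that ignores $\varepsilon s$ of these inputs has error at least $c_0\sqrt\varepsilon$, for an absolute $c_0>0$. Its expected likelihood is therefore at most $e^{-c_0\sqrt\varepsilon n}$.

Let $\nu$ be the likelihood times the prior. Since $\pi(\mathcal B^c)\le e^{-n^2}$,
$$E[\nu(A_S)\mid S\text{ fitting}]\le\Gamma:=2^{s+1}(2W\lambda)^{s-\varepsilon s-1}e^{-c_0\sqrt\varepsilon n}+e^{-n^2}.$$
The expected number of fitting sets with $\nu(A_S)>n\Gamma$ is at most $EZ/n$. So with probability $1-o(1)$, some fitting $S$ has $\nu(A_S)\le n\Gamma$.

For this $S$, take one first-layer unit with weights in $\sigma_1[1,1+1/(2s)]$ on $S$. Join it to the output by a chain with weights in $[\sigma_1,2\sigma_1]$, and leave all other coordinates inactive. These networks have likelihood at least $1/2$ and $f_S=0$. Their $\nu$-mass is at least $\Gamma'=(c\lambda/s)^{s+H}$. On the cell $D_0$ we have $f_S=1$, and $\nu(D_0)\ge2^{-n-1}\ge\Gamma'$.

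Since $|\nabla f_S|^2\le s/\theta^2$,
$$C_P\ge\frac{\theta^2\Gamma'}{2sn\Gamma}\ge n^{-C}(CWs)^{-s}\lambda^{\varepsilon s}e^{c_0\sqrt\varepsilon n}.$$
We have $K\le p^2$ and $s\le3n/\log p$, so $\lambda^{\varepsilon s}\ge e^{-6a\varepsilon n}$. Choose $\varepsilon$ with $6a\varepsilon\le c_0\sqrt\varepsilon/3$. Then choose $C_a$ so that $s\log(CWs)\le c_0\sqrt\varepsilon n/3$. ∎

### A.4 Proof of Theorem 3.1

Put $u=r\log n$, $b=t/T$ and $\Delta=L-L(\mu^*)$. The target is $\pi_b=e^{-b\Delta}\pi/Z_b$. Define
$$Q(\beta)=\sum_{i\text{ active}}\Big(\log n+\frac{\beta_i^2}{4\sigma_1^2}\Big).$$

**Bounds on the data.** With probability $1-O(1/n)$,
$$\int e^Q(1+e^{-\Delta})\,d\pi\le e^u,\qquad\Delta\ge-C(Q+u)\text{ on }\mathcal B,\qquad\Delta(\beta^*)\le Cu. \tag{11}$$
The first bound follows by Markov's inequality from $Ee^{-\Delta}=1$ and $\int e^Qd\pi\le(1+3\lambda n)^K\le e^3$. The second follows from $P(\Delta(a)\le-v)\le e^{-v}$, a union bound over centres with $v=C\|a\|_0\log n+u$, and (4).

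For the third, the score is 1-subgaussian and the loss has second derivative at most one. Thus $Ee^{\Delta(\beta^*)}\le(Ee^{(\mu_{\beta^*}-\mu^*)^2})^n\le e^{Cu}$.

Direct integration gives
$$\pi(D_a)\ge\tfrac12n^{-C\|a\|_0}e^{-|a|^2/\sigma_1^2}. \tag{12}$$
Using a cell containing $\beta^*$, we get $e^{-Cu}\le Z_b\le e^u$ for every $b$. Hence $A=Q+b\Delta^+$ satisfies
$$\int e^Ad\pi_b\le e^{C_4u}. \tag{13}$$

**A connected set of large mass.** Let $M$ be a large constant, and assume $W\ge3Mr$. Constants $C$ below do not depend on $M$. Call a cell *admissible* if its centre satisfies
$$\|a\|_0\le2Mr,\qquad|a|\le7\sigma_1\sqrt{Mu},\qquad b\Delta(a)\le Mu+2.$$

Every point with $A\le Mu$ lies in a cell with $\|a\|_0\le Mr$, $|a|\le3\sigma_1\sqrt{Mu}$ and $b\Delta(a)\le Mu+1$. Let $a,a'$ be two such centres. If they are disjoint, grow the hidden parameters of $a'$, interpolate the output layer, and shrink the hidden parameters of $a$. The function is always a convex combination of $\mu_a$ and $\mu_{a'}$. So every cell on this path is admissible. If they are not disjoint, pass through a permuted copy of $a$ that is disjoint from both.

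Thus one connected component $\mathcal G$ of admissible cells contains $\{A\le Mu\}$. By (13), $\pi_b(\mathcal G^c)\le e^{(C_4-M)u}\le1/2$. The component has at most $n^{CMr}$ cells, each of mass at least $n^{-CMr}$ by (12).

Summing Lemma A.2 along chains gives, for $\chi=\sqrt{\rho_t/\pi_b}$ with average $\bar\chi$ on $\mathcal G$,
$$\int_{\mathcal G}(\chi-\bar\chi)^2d\pi_b\le n^{CMr}I_t. \tag{14}$$

**Tracking the targets.** Let $\mathcal K(b)=\mathrm{KL}(\rho_t\|\pi_b)$. Then $\mathcal K(0)=0$, and (2) gives
$$\mathcal K'(b)=-TI_t+E_{\rho_t}\Delta-E_{\pi_b}\Delta.$$
Subtract $\bar\Delta=E_{\pi_b}[\Delta\mid\mathcal G]$ in both expectations. On $\mathcal G$ we have $|\Delta|\le n^C$. By (14) and Cauchy–Schwarz, the contribution of $\mathcal G$ is
$$\int_{\mathcal G}(\Delta-\bar\Delta)(\chi^2-\bar\chi^2)\,d\pi_b\le n^{CMr}\sqrt{I_t}.$$
Since $\Delta\ge-Cn$, we also have $-E_{\pi_b}[\Delta-\bar\Delta;\mathcal G^c]\le n^Ce^{(C_4-M)u}$.

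It remains to bound the contribution of $\rho_t$ on $\mathcal G^c$. Because tanh is bounded, $\Delta\le n^C(1+Q)$ everywhere. Choose $b_1=n^{-C}$ with $b_1\Delta\le1+Q$. By (11) and (13), $-\bar\Delta\le Cu$. For $M$ large, therefore,
$$(b+b_1)(\Delta-\bar\Delta)\le1+A+Cu\le2A\quad\text{on }\mathcal G^c.$$
The variational formula for relative entropy gives
$$\tfrac12E_{\rho_t}[A;\mathcal G^c]\le\mathcal K+\log E_{\pi_b}e^{A\mathbf 1_{\mathcal G^c}/2}\le\mathcal K+e^{(C_4-M/2)u}.$$

Combine these bounds and maximize over $I_t\ge0$ to obtain
$$\mathcal K'(b)\le\frac{4\mathcal K(b)}{b+b_1}+n^Ce^{(C_4-M/2)u}+\frac{n^{CMr}}T.$$
The Gronwall factor is $(1+1/b_1)^4\le n^C$. Choosing $M$ large, and then $T\ge n^{C'r}$ with $C'$ large, gives $\mathcal K(1)\le n^{-r}$. ∎
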